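# A NECKLACE CLASSIFICATION OF THE POLYNOMIALS ON WHICH A HIGHER ORDER METHOD CONVERGES FASTEST

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedded-relaxed method of Germani, Manes, Palumbo and Sciandrone uses the first $n$ powers of a function $f$ and converges to a simple root with rate at least $n+1$. We ask on which equations it is fastest. At a simple root of a polynomial of degree $d\ge 2$ the largest rate is $n+d-1$. It is proved that the complex polynomials attaining it at a marked root, up to constant factors and affine changes of variable, are in bijection with the necklaces of $d-1$ black and $n-1$ white beads. Those having a real form correspond to the mirror symmetric necklaces. It is also proved that a real combination $f+a_1f^2+\dots+a_mf^{m+1}$ with rate at least $n+m+1$ exists for every real analytic $f$ with a simple real root if and only if $m(n-1)$ is even. Both results come from a classification of the compositions of polynomials of prescribed degrees having the highest contact with the identity.

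*Key words:* Root-finding algorithms, Chebyshev's method, Rate of convergence, Parabolic fixed points, Necklaces.

## 1. Introduction

Let $f$ be analytic near a simple root $x^*$. The method proposed in [8] replaces the equation $f=0$ by the system $f=f^2=\dots=f^n=0$, expands each equation to degree $n$ at the current point $x$, and treats the powers of the increment as independent unknowns. This gives the linear system

$$f^i(x)+\sum_{j=1}^n\frac{(f^i)^{(j)}(x)}{j!}\,y_j=0,\qquad i=1,\dots,n,\tag{1.1}$$

and the iteration function $\Phi_n(x)=x+y_1$. The cases $n=1,2$ are Newton's and Chebyshev's methods. In general, as the proof of lemma 2.1 shows, $\Phi_n$ is Schröder's iteration of the first kind [15]. The convergence rate $\rho_n(f)$ is the order of vanishing of $\Phi_n(x)-x^*$ at $x^*$. It is proved in [8] that (1.1) has a unique solution when $f'(x)\neq0$, and that $\rho_n(f)\ge n+1$.

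The inequality can be strict. For example, with $n=4$ the rate at the origin is $7$ for both

$$x+x^4\qquad\text{and}\qquad x+x^2+x^3+\tfrac23x^4 .\tag{1.2}$$

Symmetry explains the first example but not the second. This suggests two questions. Which polynomials of a given degree does the method solve fastest? And, since the powers of $f$ are the raw material of the method, can one always gain $m$ orders by applying it to a combination $f+a_1f^2+\dots+a_mf^{m+1}$?

In degree $d\ge2$ the rate cannot exceed $n+d-1$. We prove that the pairs $(f,x^*)$ attaining this value, up to constant factors and complex affine changes of variable, correspond bijectively to the circular arrangements, or *necklaces*, of $d-1$ black and $n-1$ white beads. Complex conjugation corresponds to reflection. Hence the largest rate is always attained at a real root of a real polynomial, and the classes containing such a pair can be counted exactly. The polynomials (1.2) are the necklaces BWBWBW and BBBWWW. For the second question, with real $f$ and real coefficients, we prove that the answer is affirmative exactly when $m(n-1)$ is even. This is an existence statement, since the coefficients depend on the derivatives of $f$ at the root.

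Both questions lead to the equation

$$p_1\circ\dots\circ p_r(z)=z+z^{K+1}+O(z^{K+2}),\qquad K=m_1+\dots+m_r,\tag{1.3}$$

in unknown polynomials $p_i=z+O(z^2)$ of degree at most $m_i+1$. Our main theorem labels its solutions by the ways of distributing the roots of $1+z^K$ among the $r$ factors, $m_i$ to the $i$-th, just as if composition were multiplication.

The closest earlier work concerns polynomial automorphisms of the plane. The bound $n+d-1$ is a reformulation of Furter's Rigidity Conjecture, proved for $d\le3$ in [6] (see also [3]). A nondegeneracy property of the extremal cases is conjectured in [11] and checked there in many cases. We need both facts and prove them among the preliminaries, since they follow quickly from a theorem of Fatou and an argument of Epstein [4]. They give the number of complex solutions of (1.3), but they neither tell the solutions apart nor determine which are real. These two problems are the subject of this paper.

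Necklaces also count the polynomial curves osculating a generic curve [1], where they are obtained by specializing to the multiplicative analogue of (1.3). Our uniqueness proof is a form of the Thurston–Sullivan pullback argument (see [2] for parabolic maps). Our computation of signs uses the transfer operator technique of [16] and [10], and the use of a topological degree to produce real solutions follows [5].

Section two collects the preliminary material. The solutions of (1.3) are classified in section three, and real compositions are studied in section four. In section five the results are applied to the method.

## 2. Preliminary results

Multiplying $f$ by a nonzero constant does not change $\Phi_n$, and an affine change of variable conjugates it. We may thus assume that $x^*=0$ and $f(z)=z+O(z^2)$, and we call such an $f$ *normalized*. Its local inverse is written

$$g(w)=w+\sum_{j\ge1}u_jw^{j+1}.$$

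Let $\mathcal P_m\cong\mathbb C^m$ be the set of normalized polynomials of degree at most $m+1$.

**Lemma 2.1.** *For a normalized $f$ and $x$ near $0$,*

$$\Phi_n(x)=(-1)^n\sum_{j\ge n}\binom jn u_j\,f^{j+1}(x).\tag{2.1}$$

*Hence $\rho_n(f)=1+\inf\{j\ge n:u_j\ne0\}$.*

**Proof.** Let $y$ solve (1.1), and set $\Lambda(h)=h(x)+\sum_{j=1}^n y_jh^{(j)}(x)/j!$. Then $\Lambda(1)=1$, $\Lambda(z)=\Phi_n(x)$, and $\Lambda(f^i)=0$ for $1\le i\le n$. If $T$ is the Taylor polynomial of degree $n$ of $g$ at $f(x)$, then $z-T(f(z))=O((z-x)^{n+1})$. Therefore $\Phi_n(x)=\Lambda(T\circ f)=T(0)$. The contribution of a monomial $w^{j+1}$ to $T(0)$ is

$$f^{j+1}(x)\sum_{i=0}^n(-1)^i\binom{j+1}i=(-1)^n\binom jn f^{j+1}(x).\qquad ■$$

Fix integers $m_1,\dots,m_r\ge0$ with sum $K\ge1$. For $\mathbf p=(p_1,\dots,p_r)\in\mathcal P=\prod_i\mathcal P_{m_i}$ set

$$A_0=z,\qquad A_i=p_1\circ\dots\circ p_i,\qquad F=A_r=z+\sum_{j\ge1}c_j(\mathbf p)z^{j+1}.$$

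Let $c=(c_1,\dots,c_K):\mathcal P\to\mathbb C^K$, so that the solution set of (1.3) is $\mathcal S=c^{-1}(0,\dots,0,1)$. By the chain rule, the critical values of $F$ are the numbers

$$A_i(\alpha),\qquad p_i'(\alpha)=0,\quad i=1,\dots,r.\tag{2.2}$$

This list has at most $K$ entries.

We recall three facts about the iterates $F^{\circ l}$ of a polynomial $F=z+z^{\nu+1}+O(z^{\nu+2})$. For $\zeta^\nu=-1$, let $B_\zeta$ be the set of points whose orbit tends to $0$, without reaching it, with limiting direction $\zeta$. These basins are open, bounded and pairwise disjoint.

**(F1)** Each $B_\zeta$ contains a critical value (Fatou, see [13, §10]).

**(F2)** There is a univalent map $\psi_\zeta$ from a right half-plane into $B_\zeta$, the inverse Fatou coordinate, such that

$$F(\psi_\zeta(t))=\psi_\zeta(t+1),\qquad \psi_\zeta(t)\sim\zeta\,(\nu t)^{-1/\nu}\tag{2.3}$$

as $t\to\infty$ in any sector $|\arg t|\le\theta<\pi/2$. It is unique up to a translation of $t$ [13, §10].

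**(F3)** If all critical values lie in the basins, then almost every point lies in a basin or has an orbit tending to infinity. Indeed, these points form the Fatou set, by Sullivan's theorem and the classification of Fatou components [13, §16]. Almost every orbit in the Julia set approaches the closure of the critical orbits [12, Theorem 3.9], and so tends to $0$. In the Julia set, only the countably many iterated preimages of $0$ do so.

**Lemma 2.2.** *The map $c$ vanishes only at $(z,\dots,z)$. It is proper, of degree $K!/(m_1!\cdots m_r!)$.*

**Proof.** At any other point $\deg F\ge2$, so after a linear conjugation $F=z+z^{\nu+1}+O(z^{\nu+2})$ for some $\nu$. By (F1) and (2.2), $\nu\le K$, which proves the first claim.

Now write the coefficient of $z^{j+1}$ in $p_i$ as $t_{ij}^{\,j}$. This substitution is proper and surjective, of degree $\prod m_i!$. It turns $c_1,\dots,c_K$ into homogeneous polynomials of degrees $1,\dots,K$ whose only common zero is the origin. By Bézout's theorem they define a proper map of degree $K!$. ■

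Let $\Omega=\{\zeta:\zeta^K=-1\}$. A dot denotes the derivative along a tangent vector $\dot{\mathbf p}$ to $\mathcal P$.

**Lemma 2.3.** *Let $\mathbf p\in\mathcal S$. Then $\deg p_i=m_i+1$, and the list (2.2) consists of $K$ distinct numbers $v_\zeta\in B_\zeta$, $\zeta\in\Omega$. All critical points of the $p_i$ and of $F$ are simple. The linear map $\dot{\mathbf p}\mapsto(\dot v_\zeta)_{\zeta\in\Omega}$ is invertible.*

**Proof.** By (F1) each of the $K$ basins contains an entry of (2.2). So each contains exactly one, there are no repetitions, and $p_i$ has $m_i$ distinct critical points. Two factors of the chain rule for $F'$ cannot vanish at the same point, since this would give a repetition. Hence the critical points of $F$ are simple.

Write $v_\zeta=A_i(\alpha_\zeta)$ with $p_i'(\alpha_\zeta)=0$. Then

$$\dot v_\zeta=A_{i-1}'(p_i(\alpha_\zeta))\,\dot p_i(\alpha_\zeta)+\dot A_{i-1}(p_i(\alpha_\zeta)),\tag{2.4}$$

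and $A_{i-1}'(p_i(\alpha_\zeta))\ne0$, again because there are no repetitions. The system (2.4) is block triangular. Its diagonal blocks are invertible, because $\dot p_i/z^2$ is an arbitrary polynomial of degree less than $m_i$, evaluated at $m_i$ distinct nonzero points. ■

For $\mathbf p\in\mathcal S$ we use the transfer operator

$$(F_*q)(w)=\sum_{F(z)=w}\frac{q(z)}{F'(z)^2},\qquad\text{for which}\qquad\int_Y|F_*q|\le\int_{F^{-1}(Y)}|q|,\tag{2.5}$$

the integrals being with respect to area. Let $q$ be rational, $O(z^{-3})$ at infinity, and without poles above the critical values. Then $F_*q$ is rational, and it is $O(w^{-3})$ at infinity because it is integrable there. The form $(F_*q)\,dw$ is the trace of $(q/F')\,dz$. So it has at most a simple pole at $v_\zeta$, with residue

$$R_\zeta(q)=\sum_{F'(\beta)=0,\ F(\beta)=v_\zeta}\frac{q(\beta)}{F''(\beta)}.$$

At each such $\beta$ we have $\dot F(\beta)=\dot v_\zeta$. Since $q\dot F/F'=O(z^{-2})$ at infinity, the residue theorem gives

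$$\sum_\zeta R_\zeta(q)\,\dot v_\zeta=-\sum_{a\text{ pole of }q}\operatorname{Res}_a\frac{q\dot F}{F'}.\tag{2.6}$$

The next lemma adapts the contraction argument of [4].

**Lemma 2.4.** *The differential of $c$ is invertible at every point of $\mathcal S$. Hence $\mathcal S$ has exactly $K!/(m_1!\cdots m_r!)$ elements.*

**Proof.** Suppose that $\sum_{j=1}^K\lambda_j\dot c_j=0$ for all $\dot{\mathbf p}$, and let $q=\sum_j\lambda_jz^{-j-2}$. Since $\dot F/F'=\dot F+O(z^{K+2})$ at $0$, the right side of (2.6) is zero. By lemma 2.3 all $R_\zeta(q)$ vanish, so $F_*q$ has no pole other than $0$. The branch $z-z^{K+1}+O(z^{K+2})$ of $F^{-1}$ gives

$$F_*q-q=-K\lambda_Kz^{-2}+O(z^{-1})\qquad(z\to0).$$

This difference is $O(z^{-3})$ at infinity, so it is zero. Thus $F_*q=q$, $\lambda_K=0$, and $q=O(z^{-K-1})$ at $0$.

For large $R$ and small $\varepsilon$, the preimage of $Y=\{\varepsilon<|w|<R\}$ is contained in $\{\varepsilon-2\varepsilon^{K+1}<|z|<R/2\}$. Then (2.5) yields

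$$\int_{R/2<|z|<R}|q|\le\int_{\varepsilon-2\varepsilon^{K+1}<|z|<\varepsilon}|q|=O(\varepsilon).$$

Letting $\varepsilon\to0$ we obtain $q=0$. The count follows from lemma 2.2. ■

## 3. The classification theorem

A *colouring* is a map $\chi:\Omega\to\{1,\dots,r\}$ taking each value $i$ exactly $m_i$ times. By lemma 2.3 every $\mathbf p\in\mathcal S$ defines a colouring:

$$\chi_{\mathbf p}(\zeta)=i\quad\text{if}\quad v_\zeta=A_i(\alpha_\zeta),\quad p_i'(\alpha_\zeta)=0.\tag{3.1}$$

Thus one iterates $F$ on each critical value and marks the direction in which the orbit approaches $0$ with the index of the factor that produced the value. We show that this finite information determines $\mathbf p$.

**Lemma 3.1.** *Let $\mathbf p\in\mathcal S$. The map $\psi_\zeta$ can be chosen univalent on an open right half-plane containing $0$, with $\psi_\zeta(0)=v_\zeta$. Let $\Gamma_\zeta$ be the arc $\{0\}\cup\psi_\zeta([0,\infty))$, and let $\Gamma_{\zeta,i}$ be its lift under $A_i$ starting at $0$. For $i=\chi_{\mathbf p}(\zeta)$, the arc $\Gamma_{\zeta,i}$ ends at $\alpha_\zeta$.*

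**Proof.** Let $\psi_\zeta$ be univalent on $\operatorname{Re}t>\tau$, with image $U$, and let $W$ be the component of $F^{-1}(U)$ containing $U$. If $W$ contains no critical point, then $F:W\to U$ is biholomorphic, and $(F|_W)^{-1}(\psi_\zeta(t+1))$ extends $\psi_\zeta$ univalently to $\operatorname{Re}t>\tau-1$. Since $B_\zeta$ is bounded, Liouville's theorem shows that this cannot be repeated indefinitely. We may therefore assume that $W$ contains a critical point $\beta$.

The only critical value in $U$ is then $v_\zeta=F(\beta)$. So $W\setminus F^{-1}(v_\zeta)$ is a connected finite covering of a once punctured disc, and $\beta$ is the only preimage of $v_\zeta$ in $W$. Translate $t$ so that $\psi_\zeta(0)=v_\zeta$.

The lifts are well defined, because $\Gamma_\zeta$ contains no critical value of $A_i$ except possibly its tip $v_\zeta$. Moreover $p_i$ maps $\Gamma_{\zeta,i}$ homeomorphically onto $\Gamma_{\zeta,i-1}$. For large $t$ the lift of $\psi_\zeta(t)$ under $F$ is $\psi_\zeta(t-1)\in W$. Hence $\Gamma_{\zeta,r}\setminus\{0\}$ lies in $W$ and ends at $\beta$. By the chain rule, the tip of some $\Gamma_{\zeta,i}$ is a critical point of $p_i$. Its image under $A_i$ is $v_\zeta$, so $i=\chi_{\mathbf p}(\zeta)$ and the tip is $\alpha_\zeta$. ■

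This normalization of $\psi_\zeta$ is kept from now on. A tilde marks the objects attached to a second solution $\tilde{\mathbf p}\in\mathcal S$.

**Lemma 3.2.** *Suppose that $\chi_{\mathbf p}=\chi_{\tilde{\mathbf p}}$. Let $H_0$ be an orientation preserving homeomorphism of $\mathbb C$ fixing $0$, with $H_0(\Gamma_\zeta)=\tilde\Gamma_\zeta$ for all $\zeta$. Then there are homeomorphisms $H_1,\dots,H_r$ of $\mathbb C$ fixing $0$ such that*

$$\tilde p_i\circ H_i=H_{i-1}\circ p_i.\tag{3.2}$$

**Proof.** Assume inductively that $H_{i-1}$ maps each $\Gamma_{\zeta,i-1}$ onto $\tilde\Gamma_{\zeta,i-1}$. The arcs $\Gamma_{\zeta,i-1}$ meet only at $0$, and by lemma 3.1 the tips of those of colour $i$ are the critical values of $p_i$. For each of these $m_i$ arcs, take the loop that follows it from $0$, turns around its tip and returns. These loops generate the fundamental group of the complement of the critical values of $p_i$.

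Each loop acts on the fibre $p_i^{-1}(0)$ as a transposition, since exactly one critical point, a simple one, lies above the tip. The transposition has the form $(0\ x_\zeta)$, because the lift starting at $0$ ends at that critical point. The monodromy is transitive on the $m_i+1$ points of the fibre. So the $x_\zeta$ are exactly its $m_i$ nonzero points.

The same holds for $\tilde p_i$ and the images of the loops under $H_{i-1}$, with the same indices $\zeta$. The bijection $0\mapsto0$, $x_\zeta\mapsto\tilde x_\zeta$ therefore identifies the monodromies of $H_{i-1}\circ p_i$ and $\tilde p_i$. It defines an isomorphism of coverings, which extends over the punctures to the required $H_i$. By uniqueness of lifts, $H_i(\Gamma_{\zeta,i})=\tilde\Gamma_{\zeta,i}$ for all $\zeta$. ■

Choose $0<\delta<1$ such that all $\psi_\zeta$ and $\tilde\psi_\zeta$ are defined for $\operatorname{Re}t>-2\delta$, and set

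$$\Sigma=\{t:|\operatorname{Im}t|\le\operatorname{Re}t+\delta\},\qquad X=\{0\}\cup\bigcup_\zeta\psi_\zeta(\Sigma).$$

The set $X$ is a union of $K$ closed Jordan discs meeting only at $0$, and $F(X)\subset X$. Define $h:X\to\tilde X$ by $h(0)=0$ and $h=h_\zeta:=\tilde\psi_\zeta\circ\psi_\zeta^{-1}$ on $\psi_\zeta(\Sigma)$. Then $h\circ F=\tilde F\circ h$ on $X$.

**Lemma 3.3.** *Every orbit in a basin $B_\zeta$ eventually stays in the interior of $X$. The map $h$ satisfies $h(z)=z+o(z)$ at $0$, and it extends to a quasiconformal homeomorphism $h_0$ of $\mathbb C$ equal to the identity near infinity.*

**Proof.** Put $\vartheta=K|\arg(z/\zeta)|$. By (2.3) and Rouché's theorem, the following hold for small $z\ne0$:

- if $\vartheta\le0.2\pi$, then $z$ is interior to $X$;
- if $z\in\psi_\zeta(\Sigma)$, then $\vartheta<0.3\pi$;
- for $\vartheta\le0.4\pi$, the map $h_\zeta$ is defined and $h_\zeta(z)=z+o(z)$.

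The first of these gives the claim about orbits. By Cauchy's estimate, $h_\zeta'(z)\to1$ as $z\to0$ with $\vartheta\le0.35\pi$. Let $\eta_\zeta$ be a smooth function of $\arg z$, equal to $1$ for $\vartheta\le0.3\pi$ and to $0$ for $\vartheta\ge0.35\pi$. Its gradient is $O(1/|z|)$, so the map

$$z+\sum_\zeta\eta_\zeta(z)\,(h_\zeta(z)-z)$$

is of class $C^1$ near $0$, with differential at $0$ equal to the identity. Together with the $h_\zeta$ it extends $h$ to an orientation preserving local diffeomorphism on a neighbourhood of $X$. Being injective on the compact set $X$, this extension is injective on a smaller neighbourhood.

Both $X$ and its complement are connected, so the smaller neighbourhood can be taken to be a smooth closed disc. By the disc theorem [14], an orientation preserving embedding of such a disc extends to a $C^1$ diffeomorphism of the plane which is the identity outside a compact set. Such a map is quasiconformal. ■

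**Theorem 3.4.** *The map $\mathbf p\mapsto\chi_{\mathbf p}$ is a bijection from the solutions of (1.3) onto the colourings of $\Omega$. If $\omega^K=1$ and $\iota(z)=\omega z$ or $\iota(z)=\omega\bar z$, then the solution $(\iota\circ p_i\circ\iota^{-1})_i$ has colouring $\chi_{\mathbf p}\circ\iota^{-1}$.*

**Proof.** The second statement is immediate from (3.1). By lemma 2.4 there are as many solutions as colourings, so it suffices to prove injectivity.

Let $\chi_{\mathbf p}=\chi_{\tilde{\mathbf p}}$. Starting from the map $h_0$ of lemma 3.3, we construct homeomorphisms $h_l$ of $\mathbb C$ with

$$h_l=h\ \text{ on }X,\qquad\tilde F\circ h_{l+1}=h_l\circ F.\tag{3.3}$$

Given $h_l$, apply lemma 3.2 with $H_0=h_l$ and set $h_{l+1}=H_r$. On $X$, both $h_{l+1}$ and $h$ are lifts of $h\circ F$ under $\tilde F$. The image $h(F(X))$ contains no critical value of $\tilde F$, because $0\notin\Sigma+1$. The two lifts agree at $0$ and $X$ is connected, so they agree on $X$.

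By (3.3) the maps $h_l$ are uniformly quasiconformal, and their Beltrami coefficients satisfy $|\mu_l|=|\mu_0|\circ F^{\circ l}$ almost everywhere. Now $\mu_0$ vanishes near infinity and in the interior of $X$. By (F3) and lemma 3.3, $\mu_l\to0$ almost everywhere.

The $h_l$ agree on $X$ and fix infinity. By the compactness and convergence theorems for quasiconformal maps [9, II.5 and IV.5], a subsequence converges locally uniformly to a quasiconformal homeomorphism with Beltrami coefficient zero, that is, to an affine map. This map equals $h=z+o(z)$ on $X$, so it is the identity. In particular $\Gamma_\zeta=\tilde\Gamma_\zeta$ for all $\zeta$.

Finally, apply lemma 3.2 with $H_0$ equal to the identity. By (3.2) and induction, each $H_i$ is conformal, with $H_i(0)=0$ and $H_i'(0)=1$. Hence each $H_i$ is the identity, and $\tilde p_i=p_i$. ■

## 4. Real compositions

Let $c_{\mathbb R}:\mathbb R^K\to\mathbb R^K$ be the restriction of $c$ to real polynomials. Theorem 3.4 identifies the real points of $\mathcal S$. To find the degree of $c_{\mathbb R}$ we also need the sign of its Jacobian at these points.

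For $\mathbf p\in\mathcal S$ and $l\ge0$ set

$$z_{\zeta,l}=F^{\circ l}(v_\zeta)=\psi_\zeta(l),\qquad D_{\zeta,l}=(F^{\circ l})'(v_\zeta)=\frac{\psi_\zeta'(l)}{\psi_\zeta'(0)}.$$

The points $z_{\zeta,l}$ are distinct and accumulate only at $0$. By (2.3) and Cauchy's estimate,

$$\psi_\zeta'(l)\sim-\zeta\,(Kl)^{-1-1/K}.\tag{4.1}$$

Hence for $0\le s<1$ a linear map $M_s$ into $\mathbb C^\Omega$, continuous in $s$, is defined by

$$(M_s\dot{\mathbf p})_\zeta=\dot v_\zeta+\sum_{l\ge0}s^{l+1}\frac{\dot F(z_{\zeta,l})}{D_{\zeta,l+1}}.\tag{4.2}$$

**Lemma 4.1.** *The map $M_s$ is invertible for $0\le s<1$.*

**Proof.** Let $\kappa_a(z)=a^2/(z^2(z-a))$, where $a$ is one of the points $z_{\zeta,l}$. Then

$$F_*\kappa_a=\frac{\kappa_{F(a)}}{F'(a)}+\sum_{\xi\in\Omega}R_\xi(\kappa_a)\,\kappa_{v_\xi},\qquad\sum_{\xi\in\Omega} R_\xi(\kappa_a)\,\dot v_\xi=-\frac{\dot F(a)}{F'(a)}.\tag{4.3}$$

In the first identity, the difference of the two sides has at most a double pole at $0$, has no other pole, and is $O(z^{-3})$ at infinity, so it vanishes. The second identity is (2.6).

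Fix a critical value $e$. The functions

$$\kappa_a-\frac ae\kappa_e=\frac{a(a-e)}{z(z-a)(z-e)}$$

are bounded in $L^1(\mathbb C)$, since their norm is $O(|a|\log(1/|a|))$ as $a\to0$. So the $\kappa_a$ are bounded in the Banach space $\mathcal L=L^1(\mathbb C)\oplus\mathbb C\kappa_e$. The operator $F_*$ has norm at most $1$ on $L^1$, and $F_*\kappa_e-\kappa_e\in L^1$ because $F'(0)=1$. Thus $F_*$ is bounded on $\mathcal L$ and acts as the identity on $\mathcal L/L^1$.

Suppose that $\sum_\zeta\lambda_\zeta(M_s\dot{\mathbf p})_\zeta=0$ for all $\dot{\mathbf p}$, and let

$$q=\sum_\zeta\lambda_\zeta\sum_{l\ge0}\frac{s^l}{D_{\zeta,l}}\,\kappa_{z_{\zeta,l}}.$$

The series converges in $\mathcal L$. Its sum is meromorphic on $\mathbb C\setminus\{0\}$, with residue $\lambda_\zeta$ at $v_\zeta$. By (4.3),

$$q-sF_*q=\sum_\xi\gamma_\xi\kappa_{v_\xi},\qquad\text{where}\qquad\sum_\xi\gamma_\xi\dot v_\xi=\sum_\zeta\lambda_\zeta(M_s\dot{\mathbf p})_\zeta=0.$$

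By lemma 2.3 all $\gamma_\xi$ vanish, so $q=sF_*q$. Passing to $\mathcal L/L^1$ shows that $q\in L^1$. Then $\|q\|_1\le s\|q\|_1$, so $q=0$ and all $\lambda_\zeta$ are zero. ■

**Theorem 4.2.** *The map $c_{\mathbb R}$ is surjective if and only if at most one of $m_1,\dots,m_r$ is odd. In that case every regular value has at least*

$$N=\frac{\lfloor K/2\rfloor!}{\lfloor m_1/2\rfloor!\cdots\lfloor m_r/2\rfloor!}\tag{4.4}$$

*real preimages, and (1.3) has exactly $N$ real solutions. Otherwise (1.3) has no real solution.*

**Proof.** By theorem 3.4, real solutions correspond to colourings invariant under conjugation. The set $\Omega$ consists of $\lfloor K/2\rfloor$ conjugate pairs, together with $-1$ when $K$ is odd. So there are $N$ invariant colourings if at most one $m_i$ is odd, and none otherwise.

It remains to prove that, in the first case, the Jacobian of $c_{\mathbb R}$ has the same sign at all real solutions. The proper map $c_{\mathbb R}$ then has degree $\pm N\neq0$, and the theorem follows.

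At a real solution, $M_s$ maps the real tangent space isomorphically onto

$$E=\{y\in\mathbb C^\Omega:y_{\bar\zeta}=\overline{y_\zeta}\}.$$

Orient $E$ by the complex coordinates $y_\zeta$ with $\operatorname{Im}\zeta>0$ and, for odd $K$, the real coordinate $y_{-1}$. Their order is immaterial. The orientation is preserved when the complex coordinates are multiplied by nonzero numbers and the real one by a positive number.

Consider first $M_0$, which is given by (2.4). If $\operatorname{Im}\zeta>0$, then $B_\zeta$ contains no real point. So the arcs $\Gamma_{\zeta,i}$ meet the real axis only at $0$. They leave $0$ in the direction $\zeta$, and lemma 3.1 gives $\operatorname{Im}\alpha_\zeta>0$.

If $\zeta=-1$, then $\psi_\zeta$ is real on $[0,\infty)$ by uniqueness, and it increases to $0$. Hence $\psi_\zeta'(0)>0$, and each $\Gamma_{\zeta,i}$ is a segment of the negative axis on which $A_i$ is increasing. Thus $\alpha_\zeta<0$, and the factor $A_{i-1}'(p_i(\alpha_\zeta))$ in (2.4) is positive.

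The $i$-th diagonal block of $M_0$ therefore has the sign of the map evaluating $\dot p_i$ at $\lfloor m_i/2\rfloor$ distinct points of the upper half-plane and, if $m_i$ is odd, at one negative point. These configurations form a connected set, and the evaluation map is always invertible. So the sign of $\det M_0$ is the same at all real solutions. By lemma 4.1, so is the sign of $\det M_s$ for every $s<1$.

Now let $e_1,\dots,e_K$ be the real tangent vectors dual to $dc_1,\dots,dc_K$. Along $e_j$ we have $\dot F=z^{j+1}+O(z^{K+2})$, so (2.3) and (4.1) give

$$\frac{\dot F(z_{\zeta,l})}{D_{\zeta,l+1}}\sim-\psi_\zeta'(0)\,\zeta^j\,(Kl)^{1-j/K}\qquad(l\to\infty).$$

The positive sums $\sigma_j(s)=\sum_{l\ge1}s^{l+1}(Kl)^{1-j/K}$ tend to infinity as $s\to1$. Consequently

$$\lim_{s\to1}\frac{M_se_j}{\sigma_j(s)}=\big(-\psi_\zeta'(0)\,\zeta^j\big)_{\zeta\in\Omega}.\tag{4.5}$$

The Vandermonde vectors $(-\zeta^j)_\zeta$, $j=1,\dots,K$, form a basis of $E$ that does not depend on the solution, and multiplication by the $\psi_\zeta'(0)$ preserves its orientation. Since the sign of $\det M_s$ does not depend on the solution either, neither does the orientation of $e_1,\dots,e_K$. This orientation is the sign of the Jacobian of $c_{\mathbb R}$. ■

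## 5. Convergence results

Consider pairs $(f,x^*)$ formed by a complex polynomial and a simple root. Two pairs are *equivalent* if they differ by a constant factor and a complex affine change of variable. A pair is *real* if $f$ and $x^*$ are real. Necklaces are taken up to rotation.

**Theorem 5.1.** *Let $n\ge1$, $d\ge2$ and $K=n+d-2$. Every pair of degree $d$ has $\rho_n(f)\le n+d-1$. For the pairs attaining this bound the following hold.*

*(i) Their equivalence classes correspond bijectively, through (3.1), to the necklaces with $d-1$ black and $n-1$ white beads. With $\varphi$ denoting Euler's function, their number is*

$$\frac1K\sum_{k\mid\gcd(d-1,\,n-1)}\varphi(k)\binom{K/k}{(d-1)/k}.\tag{5.1}$$

*(ii) A class contains a real pair if and only if its necklace is mirror symmetric. The number of such classes is*

$$\binom{\lfloor (d-1)/2\rfloor+\lfloor (n-1)/2\rfloor}{\lfloor (d-1)/2\rfloor}.\tag{5.2}$$

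*(iii) In a real pair, $f$ has at most two real critical points, and hence at most three real roots.*

**Proof.** Take $r=2$, $m_1=d-1$ (black) and $m_2=n-1$ (white). Normalize $f$, and let $b\in\mathcal P_{n-1}$ be the Taylor polynomial of degree $n$ of $g$. The inverse $g$ is not a polynomial, so $\nu=\rho_n(f)-1$ is finite. By lemma 2.1,

$$f\circ b=z-u_\nu z^{\nu+1}+O(z^{\nu+2}),$$

and lemma 2.2 gives $\nu\le K$.

The normalized polynomials equivalent to $f$ are the $f(\tau z)/\tau$, and this substitution multiplies $u_j$ by $\tau^j$. When $\nu=K$ we can arrange that $u_K=-1$, which determines $f$ up to the substitutions with $\tau^K=1$. Then $(f,b)\in\mathcal S$.

Conversely, let $(f,b)\in\mathcal S$. Then $\deg f=d$ by lemma 2.3, and $b=g+z^{K+1}+O(z^{K+2})$. Since $\deg b\le n\le K$, the polynomial $b$ is the Taylor polynomial of $g$, and $u_n=\dots=u_{K-1}=0$, $u_K=-1$. The classes are therefore the rotation orbits in $\mathcal S$. Theorem 3.4 gives the bijection in (i), and Burnside's lemma gives (5.1).

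Conjugation of a class reflects its necklace, so a class containing a real pair has a symmetric necklace. Conversely, if the colouring is fixed by $\iota(z)=\omega\bar z$, then $f$ commutes with $\iota$ by theorem 3.4. In this case $f(\tau z)/\tau$ is real for $\tau^2=\omega$.

The number of symmetric necklaces is the average number of colourings fixed by the $K$ reflections. If $d-1$ and $n-1$ are not both odd, each reflection fixes a number of colourings equal to (5.2). If both are odd, half of the reflections fix twice that number and the others fix none. This proves (ii).

For a real pair, the scaling that makes $u_K=-1$ has $\tau^K$ real. It therefore turns complex conjugation into one of the reflections $\iota$. This reflection permutes the critical points $\alpha_\zeta$ of $f$ as it permutes the black points $\zeta$, and it fixes at most two of those. Rolle's theorem completes (iii). ■

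**Theorem 5.2.** *Let $n,m\ge1$, and let $f$ be real analytic near a simple real root. Consider the real vectors $(a_1,\dots,a_m)$ such that, at this root,*

$$\rho_n\big(f+a_1f^2+\dots+a_mf^{m+1}\big)\ge n+m+1.\tag{5.3}$$

*If $m(n-1)$ is even, such a vector exists for every $f$. For almost every choice of the first $n+m$ derivatives of $f$ at the root there are at least*

$$\binom{\lfloor m/2\rfloor+\lfloor (n-1)/2\rfloor}{\lfloor m/2\rfloor}$$

*of them, and there are exactly this many for the root $0$ of $x-x^{n+m}$. If $m(n-1)$ is odd, there is none for the root $0$ of $x-x^{n+m}$.*

**Proof.** Normalizing $f$ only rescales the $a_j$ by real factors. Let $a=z+a_1z^2+\dots+a_mz^{m+1}$ and $K=n+m-1$. The inverse of $a\circ f$ is $g\circ a^{-1}$. By lemma 2.1, (5.3) holds if and only if $g\circ a^{-1}=b+O(z^{K+2})$ for some $b\in\mathcal P_{n-1}$, which is then real and unique. Equivalently,

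$$c_{\mathbb R}(b,a)=(u_1,\dots,u_K),$$

with $m_1=n-1$ and $m_2=m$. The right side depends diffeomorphically on the coefficients of $z^2,\dots,z^{K+1}$ in $f$, and it equals $(0,\dots,0,1)$ for $f=z-z^{K+1}$. The statement follows from theorem 4.2 and Sard's theorem. ■

**Remark 5.3.** The case $n=d=4$ of theorem 5.1 can be checked by hand. For $f=z+a_1z^2+a_2z^3+a_3z^4$, Lagrange inversion gives

$$u_4=14a_1^4-21a_1^2a_2+6a_1a_3+3a_2^2,$$

$$u_5=7\,(-6a_1^5+12a_1^3a_2-4a_1^2a_3-4a_1a_2^2+a_2a_3).$$

If $a_1=0$, the equations $u_4=u_5=0$ give the class of $z+z^4$, whose threefold symmetry identifies it with BWBWBW. If $a_1=1$, eliminating $a_3$ gives

$$(a_2-1)(3a_2^2-6a_2+20)=0.$$

The real root gives the second polynomial in (1.2), which must be the other symmetric necklace BBBWWW. The two complex roots are the mirror images BBWBWW and BBWWBW.

**Remark 5.4.** The higher order versions of Halley's method have iteration function

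$$x+n\,\frac{(1/f)^{(n-1)}}{(1/f)^{(n)}}=\frac{(x/f)^{(n)}}{(1/f)^{(n)}}.$$

For normalized $f$, their rate is governed by the coefficients of $z/f$ in place of the $u_j$. Equation (1.3) is then replaced by a factorization of $1+z^K$, and up to scaling the fastest polynomials are $z\prod_{\zeta\text{ black}}(1-z/\zeta)$. Theorem 5.1 thus gives a canonical bijection between the classes of fastest polynomials for the two families of methods.

## 6. Conclusions

The polynomials of degree $d$ on which the embedded-relaxed method attains its largest rate $n+d-1$ at a simple root have been classified by necklaces. The necklace is read from the directions in which the critical orbits of an auxiliary polynomial approach the origin, and its mirror symmetry decides whether the equation has a real form. The same classification, together with a computation of signs, shows that real combinations of $f,\dots,f^{m+1}$ can always gain $m$ orders exactly when $m(n-1)$ is even. The corresponding classification for rational functions is not addressed here: the count in lemma 2.2 and the monodromy argument in lemma 3.2 both use that the factors are polynomials.
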